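# Curfews and Facility Time Windows Nearly Match Hazmat Tolls on Two-Way Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a regulator that can neither dictate routes nor collect money can obtain the risk reduction offered by tolls. The regulator publishes a calendar stating which roads, origins and destinations are open in each period, and every trip must be completed within one period. On two-way planar networks with symmetric risks, and more generally on such networks that exclude a fixed minor, $O_\varepsilon((1+\log|C|)(1+\log\Delta))$ periods suffice to serve all shipments while keeping every available route within a factor $1+\varepsilon$ of minimum risk. Here $|C|$ is the number of shipments and $\Delta$ is the spread of their positive minimum risks. The guarantee holds whatever the carriers' preferences. For $\varepsilon<1/2$, every class of networks that excludes no minor contains instances requiring $\sqrt{|C|}$ periods. We also give a tight logarithmic bound for road curfews alone on two-way networks whose terminals have bounded doubling dimension, and show that one-way roads can make linearly many periods necessary.

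**Keywords.** Hazardous materials transportation, curfews, network design, toll-setting, graph minors.

## Introduction

A government agency that oversees the transport of hazardous materials (*hazmats*) usually cannot tell a carrier which route to drive. It can only change the conditions under which carriers choose. The classical instrument is the closure of road segments, formalized by Kara and Verter (2004) as a *network design* problem (ND).

Marcotte et al. (2007) identified the weakness of this instrument: a road left open for one shipment is open to all shipments of the same hazmat type. They proposed *toll-setting* (TS), under which carriers sort themselves, and proved that nonnegative tolls can always induce minimum risk when every road may be tolled. They also reported knowing of no regulator that uses such tolls. Regulators do use time-based curfews, which these authors mention but leave out of their comparison.

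Carriers can sort themselves over time as well. With one period per shipment, a regulator obtains minimum risk by opening a single minimum risk path in each period, but this amounts to dictating routes. The question is whether far fewer periods suffice. The difficulty is that carriers choose their period, so a period designed for some shipments must not offer a dangerous shortcut to any other.

We assume throughout that a trip is completed within one period and that a shipment can wait for a period that serves it. Two-way networks are assumed to have the same risk in both directions of a road. Our results are as follows.

- On two-way networks that exclude a fixed minor, which include planar networks, road curfews and time windows at facilities bring every shipment within $1+\varepsilon$ of its minimum risk. They need $O_\varepsilon((1+\log|C|)(1+\log\Delta))$ periods, regardless of the size of the network (Theorem 1).
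- For $\varepsilon<1/2$, excluding a minor is exactly the topological condition under which such a bound holds. The logarithm of $|C|$ and the two-way assumption are both needed (Propositions 1, 3 and 4).
- On two-way networks whose origins and destinations have bounded doubling dimension, road curfews alone achieve the same guarantee with $O_\varepsilon(1+\log\Delta)$ periods. This dependence on $\Delta$ is optimal (Theorem 2 and Proposition 5).

These policies collect no money, use no information on the carriers' costs, and need no assumption on how ties are broken. Their constants are large, and for Theorem 1 an exponential dependence on $1/\varepsilon$ is unavoidable. The results therefore describe what the instrument can achieve and are not ready-made schedules.

Section 1 reviews related work and Section 2 presents the model. Sections 3 and 4 construct the calendars. Section 5 establishes the lower bounds.

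## 1 Overview of the Literature

Two lines of research bear on our question: the regulation of hazmat routes, and the covering of networks by trees.

Following Kara and Verter (2004), Erkut and Alp (2007) removed the carriers' freedom by designing a tree. Erkut and Gzara (2008) sought designs that are stable under ties. Amaldi et al. (2011) proved NP-hardness for a single shipment when only some arcs can be closed. The toll model of Marcotte et al. (2007) was extended to regular traffic by Esfandeh et al. (2016), among others; see Caselli et al. (2024) for a survey.

The closest hazmat study is that of Esfandeh et al. (2018), who optimize time-dependent closures when carriers choose routes and departure times. Their approach is computational. We know of no earlier worst-case bound on the number of periods needed to approach the toll optimum.

A *tree cover* is a family of trees in which every pair of nodes has a short path in at least one tree. A constant number of trees, not necessarily subgraphs, gives accuracy $1+\varepsilon$ in doubling metrics (Bartal et al. (2022)) and in planar and minor-free networks (Chang et al. (2023, 2024)). Chang et al. (2025) obtain spanning trees in doubling networks. Such a cover does not regulate carriers, who may select the wrong tree.

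In a *Ramsey* cover, each origin has one tree that is good for all destinations, and this does give a calendar. Abraham et al. (2020) construct $O(kn^{1/k})$ such spanning trees with accuracy $O(k\log\log n)$ on $n$ nodes. However, Ramsey covers can be much larger than ordinary ones (Bartal et al. (2022)). Our calendars restrict both ends of a trip.

We borrow several techniques.

- Lemma 1 combines the partitions of Chang et al. (2024) with weak coloring orders, in the manner of Bourneuf and Pilipczuk (2025). Esperet et al. (2022) use such orders to sketch distances.
- Our random thresholds are a quantitative form of random separation (Cai et al. (2006)).
- Section 4 pairs net points as in Bartal et al. (2022), and discounts a distinguished path as in Abraham and Neiman (2019).
- The network of Section 5.2 is related to the exponentially large half graphs of Sokołowski (2021).

## 2 Mathematical Formulation

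Since hazmat types can be regulated separately, we consider one type. Let $G=(N,A)$ be the network. Arc $(i,j)$ has risk $\rho_{ij}$ and travel cost $c_{ij}$. As in Marcotte et al. (2007), the regulator values it at
$$w_{ij}=\rho_{ij}+\alpha c_{ij}\ge 0,$$
which we call its *weight*. Pure risk minimization is the case $\alpha=0$.

The network is *two-way* if every arc has a reverse arc of the same weight. The two arcs then form a *road*, and each direction may be closed separately. The destination of every shipment is assumed to be reachable from its origin. Table 1 collects the notation. Logarithms are in base 2.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $C$ | set of shipments |
| $s_c,\ t_c,\ n^c$ | origin, destination and number of trucks (at least 1) of shipment $c$ |
| $d(s,t)$ | minimum weight of a path from $s$ to $t$ |
| $\Delta$ | ratio of the largest to the smallest positive $d(s_c,t_c)$ (1 if there is none) |
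| $\mathrm{MR}$ | $\sum_{c\in C}n^c\,d(s_c,t_c)$ |

No policy has a value below MR. Tolls attain MR when $\alpha=0$ (Marcotte et al. (2007), Proposition 1).

### 2.1 The Curfew Problem

A *period* is a triple $(H,O,D)$, where $H\subseteq A$ is the set of open arcs, $O\subseteq N$ the set of nodes allowed to dispatch, and $D\subseteq N$ the set of nodes allowed to receive. A route is *available* in this period if it is a simple path in $H$ from a node of $O$ to a node of $D$. The sets $O$ and $D$ are the *time windows*. They can be enforced by curfews on the access roads of facilities.

A *calendar* is a list of periods in which each shipment has an available route at least once. It is *road-only* if $O=D=N$ in every period.

- A calendar is **$K$-safe** if every available route, in every period and between any nodes $s$ and $t$, has weight at most $K\,d(s,t)$.
- Given travel costs, a calendar is **$K$-effective** if, for every shipment $c$, one of its cheapest available routes over all periods has weight at most $K\,d(s_c,t_c)$.

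Under a $K$-safe calendar, the total weight is at most $K\cdot\mathrm{MR}$ however the carriers choose their periods and routes. In particular, it is at most $K$ times the optimal value of TS. Effectiveness is weaker, since it lets the regulator exploit the costs and break the ties. Our constructions are safe, and several of our lower bounds hold even for effective calendars.

### 2.2 Curfews are stronger than permanent closures

Consider arcs $(1,2)$ and $(2,3)$ with weight 1 and cost 1, and arc $(1,3)$ with weight 0 and cost 3. One truck goes from 1 to 2, one from 2 to 3, and many go from 1 to 3.

A permanent design must keep the first two arcs open, and the large shipment then uses them. Now open $\{(1,2),(1,3)\}$ in one period and $\{(2,3)\}$ in another. This calendar is 1-safe.

### 2.3 Two reductions

In the constructions below, the network is two-way, and the open arcs of each period form either a two-way forest or an acyclic digraph.

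First, we may assume that weights are positive. Call a component of the zero-weight roads a *zone*. Contract each zone, and keep a lightest road between adjacent zones. This takes a minor of $G$ and preserves distances. To lift a period back to $G$, open a zero-weight spanning tree of each zone in both directions, and give each node the time windows of its zone.

A simple lifted route cannot leave a zone and return to it, since this would give a cycle in the forest or a directed cycle in the acyclic digraph. It therefore projects to an available route of the same weight, and safety is preserved. One additional period, with only the zone trees open and $O=D=N$, serves the shipments of distance zero.

Second, the remaining shipments can be divided into at most $1+\log\Delta$ *ranges* of the form
$$L/2<d(s_c,t_c)\le L. \tag{1}$$
Safety is a property of each period separately and concerns all pairs of nodes. Calendars built for different ranges can thus be concatenated.

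## 3 Approaching Minimum Risk via Curfews and Time Windows

Each period will open node-disjoint trees, so that all available routes are short in absolute terms. The time windows must then ensure that no open origin is much closer than this to an open destination. We first show that all distances up to a given size are witnessed by a bounded number of trees per node. We then use these trees to set the windows.

### 3.1 Trees that witness distances

We rely on two published results. Let $r\ge5$, and let $K_r$ denote the complete graph on $r$ nodes. Given a partition of a graph into connected *clusters*, the *cluster graph* is obtained by contracting each cluster.

**Fact 1** (shortcut partitions, Chang et al. (2024)). *There is an integer $\gamma=\gamma(r)$ with the following property. For every positively weighted graph without a $K_r$ minor and every $\lambda>0$, the nodes can be partitioned into clusters, each inducing a connected subgraph of weighted diameter at most $\lambda$, so that any two nodes at distance at most $\lambda$ lie in clusters at most $\gamma$ edges apart in the cluster graph.*

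Given a linear order on the vertices of a graph, $x$ is *weakly $\ell$-reachable* from $u$ if $x$ is the smallest vertex of some path from $u$ to $x$ with at most $\ell$ edges. The case $x=u$ is included.

**Fact 2** (van den Heuvel et al. (2017)). *For every $\ell\ge1$, a graph without a $K_r$ minor has an order in which $O_r(\ell^{r-1})$ vertices are weakly $\ell$-reachable from any given vertex. For planar graphs the bound is $O(\ell^3)$.*

For a rooted tree $X$, let $h_X(v)$ be the weight of the path in $X$ from $v$ to the root.

**Lemma 1.** *Let $G$ be a two-way network with positive weights and no $K_r$ minor, and let $p\ge1$ be an integer. There is a family of rooted trees in a subdivision of $G$ such that:*

*(a) the trees can be colored with $\kappa=O_r(p^{r-1})$ colors, or $\kappa=O(p^3)$ if $G$ is planar, so that trees of the same color are node-disjoint;*

*(b) whenever $s,t\in N$ and $d(s,t)\le p$, some tree $X$ contains $s$ and $t$ and satisfies*
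$$h_X(s)+h_X(t)\le d(s,t)+1 .$$

*Proof.* Set $\lambda=1/(4\gamma+2)$ and $\ell=(2p/\lambda+1)\gamma$. Delete the roads heavier than $p$, and subdivide the others into edges of weight at most $\lambda$. This preserves distances up to $p$ and creates no $K_r$ minor. Apply Fact 1 to each component.

The cluster graph has no $K_r$ minor, and it is planar if $G$ is. Order it using Fact 2, so that at most $\kappa$ clusters are weakly $2\ell$-reachable from any cluster.

For each cluster $x$, let $U_x$ be the union of the clusters from which $x$ is weakly $\ell$-reachable. Every cluster on a witnessing path also belongs to $U_x$, so $U_x$ induces a connected subgraph. The tree associated with $x$ is a shortest path tree of this subgraph, rooted at an arbitrary node of $x$.

Suppose that $U_x$ meets $U_y$ and that $x<y$. Joining the two witnessing paths shows that $x$ is weakly $2\ell$-reachable from $y$. Hence $y$ conflicts with fewer than $\kappa$ smaller clusters, and greedy coloring proves (a).

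For (b), let $P$ be a shortest path from $s$ to $t$. Let $\mathcal N$ be the set of clusters within $\gamma$ edges of a cluster that meets $P$, and let $x$ be the smallest member of $\mathcal N$. Choose a node $v$ of $P$ and a path $Q$ of at most $\gamma$ edges from the cluster of $v$ to $x$. All clusters of $Q$ lie in $\mathcal N$, and hence in $U_x$.

Let $u$ be any node of $P$. Cut the subpath from $u$ to $v$ greedily into pieces of weight at most $\lambda$. Two consecutive pieces together weigh more than $\lambda$, so there are at most $2p/\lambda$ pieces. By Fact 1, the clusters at the ends of each piece are joined by a path of at most $\gamma$ edges, and this path lies in $\mathcal N$. Appending $Q$ gives a walk in $\mathcal N$, with at most $\ell$ edges, from the cluster of $u$ to $x$. Thus all of $P$ lies in $U_x$.

Finally, following $Q$ leads from $v$ to the root through at most $\gamma+1$ clusters and $\gamma$ connecting edges. This costs at most $(2\gamma+1)\lambda=1/2$ and stays in $U_x$. Therefore
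$$h_X(s)+h_X(t)\le \big(d(s,v)+\tfrac12\big)+\big(d(v,t)+\tfrac12\big)=d(s,t)+1. \qquad\square$$

### 3.2 A random period

Fix $0<\varepsilon\le1$ and a range (1). Set $p=10+\lceil10/\varepsilon\rceil$, rescale the weights so that $L=p$, and take the trees of Lemma 1. Generate a period as follows.

1. Choose a color uniformly at random, and call its trees *active*. Open, in both directions, the roads wholly contained in an active tree.
2. Choose uniformly a pair of nonnegative integers $(a,b)$ with $p/2<a+b\le p+2$. Set $R=a+b-4$.
3. For every tree $Y$, active or not, choose a threshold $\theta_Y$ independently and uniformly in $\{0,\dots,R\}$.
4. A node $s\in N$ of an active tree $X$ may dispatch if
$$h_X(s)\le a\quad\text{and}\quad h_Y(s)\ge\theta_Y\ \text{ for every tree } Y\ni s. \tag{2}$$
5. A node $t\in N$ of an active tree $X$ may receive if
$$h_X(t)\le b\quad\text{and}\quad h_Y(t)\ge R-\theta_Y\ \text{ for every tree } Y\ni t. \tag{3}$$

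No other node may dispatch or receive. The first conditions in (2) and (3) bound the weight of available routes from above. The second conditions bound the distance between their ends from below.

**Lemma 2.** *Every outcome is a $(1+\varepsilon)$-safe period. Each shipment of the range has an available route with probability at least*
$$\pi=\frac1{\kappa\,(p+3)^2\,p^{2\kappa}} .$$

*Proof.* Consider an available route from $s$ to $t$. Active trees are node-disjoint, so this route is the unique path between $s$ and $t$ in one of them. Its weight is at most $a+b$.

If $d(s,t)\le p$, take the tree $Y$ given by Lemma 1(b). By (2) and (3),
$$d(s,t)\ge h_Y(s)+h_Y(t)-1\ge R-1=a+b-5 .$$
The same bound is immediate if $d(s,t)>p$. The ratio of the route's weight to $d(s,t)$ is thus at most
$$\frac{a+b}{a+b-5}\le1+\frac{10}{p-10}\le1+\varepsilon .$$

Now let $(s,t)$ be a shipment of the range, and let $X$ be given by Lemma 1(b). Consider the values $a=\lceil h_X(s)\rceil$ and $b=\lceil h_X(t)\rceil$. They satisfy
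$$p/2<d(s,t)\le a+b<d(s,t)+3\le p+3, \tag{4}$$
so they are eligible in step 2. With probability at least $1/(\kappa(p+3)^2)$, the tree $X$ is active and these values are drawn.

Given this event, every tree $Y$ that contains $s$ or $t$ has a threshold compatible with (2) for $s$ and (3) for $t$:

- If $Y$ contains only $s$, take $\theta_Y=0$.
- If $Y$ contains only $t$, take $\theta_Y=R$.
- If $Y$ contains both, take $\theta_Y=\min\{\lfloor h_Y(s)\rfloor,R\}$.

In the last case, the inequality for $s$ is clear, and so is the one for $t$ when $\theta_Y=R$. When $\theta_Y<R$, (4) gives
$$h_Y(t)\ge d(s,t)-h_Y(s)>(a+b-3)-(\theta_Y+1)=R-\theta_Y .$$

By Lemma 1(a), at most $2\kappa$ trees contain $s$ or $t$. Each receives the stated threshold with probability at least $1/p$, independently of the others. When all do, $s$ may dispatch and $t$ may receive. Their path in $X$ consists of whole roads and is therefore available. $\square$

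**Theorem 1.** *For every $r\ge5$ and $0<\varepsilon\le1$, there is a constant $\Lambda(r,\varepsilon)$ such that every instance on a two-way network without a $K_r$ minor has a $(1+\varepsilon)$-safe calendar with at most*
$$\Lambda(r,\varepsilon)\,(1+\log|C|)\,(1+\log\Delta)$$
*periods. For planar networks the constant is $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}$.*

*Proof.* For each range, draw $\lceil\pi^{-1}\ln(2|C|)\rceil$ independent periods. All are safe by Lemma 2. A given shipment of the range is missed with probability at most $1/(2|C|)$, so all are served with probability at least $1/2$. Fix a successful draw for each range and apply Section 2.3. In the planar case, $\kappa=O(\varepsilon^{-3})$. $\square$

For the total weight, which is the objective of ND, the dependence on the numerical values of the risks can be removed. Let $U=\sum_c n^c$.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a calendar with $O_{r,\varepsilon}\big((1+\log|C|)\log(|N|U)\big)$ periods under which every choice of available routes has total weight at most $(1+2\varepsilon)\,\mathrm{MR}$.*

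*Proof.* If $\mathrm{MR}=0$, open only the zero-weight roads. Otherwise, replace by zero every weight below $\mu=\varepsilon\,\mathrm{MR}/(|N|U)$. The positive shipment distances now lie between $\mu$ and MR, so their spread is at most $|N|U/\varepsilon$. Apply Theorem 1. Restoring the weights adds at most $|N|\mu$ to each route, and at most $\varepsilon\,\mathrm{MR}$ to the total. $\square$

## 4 Road Curfews Without Time Windows

Without time windows, every subpath of an open route is itself available. Open routes must then be nearly shortest at every scale. We obtain this by giving one path a small fictitious discount, which makes nearby routes merge into it early.

Call the origins and destinations *terminals*. They have *doubling dimension* at most $\sigma$ if, for the distance $d$, every ball of terminals can be covered by $2^\sigma$ balls of half the radius. No assumption is made on the topology of the network.

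**Theorem 2.** *Let $0<\varepsilon\le1$. Every instance on a two-way network whose terminals have doubling dimension at most $\sigma$ has a road-only $(1+\varepsilon)$-safe calendar with at most*
$$1+(40/\varepsilon)^{4\sigma}(1+\log\Delta)$$
*periods.*

*Proof.* By Section 2.3, we may assume positive weights and treat one range (1). Set
$$\eta=\varepsilon/2,\qquad \delta=\varepsilon^2/64,\qquad R=2\delta L/\eta=\varepsilon L/16 .$$
Choose a maximal set of terminals at pairwise distances greater than $\delta L$, and call them *centers*. Assign each shipment to centers $x$ and $y$ within $\delta L$ of its origin and destination. Writing $\ell=d(x,y)$, we have
$$\ell-2R>L/4,\qquad \ell+R<2L. \tag{5}$$

We build a *corridor* for each such pair $(x,y)$. Let $P$ be a shortest path from $x$ to $y$. Define $w'$ by multiplying the weights of the roads of $P$ by $1-\eta$. The path $P$ remains shortest for $w'$. Every $w'$-shortest path is within a factor $1/(1-\eta)\le1+\varepsilon$ of being shortest for $w$.

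Take a tree of $w'$-shortest paths into $y$ that contains $P$. For each node $s$ with $d(s,x)\le\delta L$, its *entry ramp* is the part of its tree path up to the first node $u$ on $P$. Let $e$ be the weight of this ramp. Comparison with the route through $x$ gives
$$e+(1-\eta)\,d(u,y)\le\delta L+(1-\eta)\,\ell ,$$
that is, $e\le\delta L+(1-\eta)\,d(x,u)$. Since also $d(x,u)\le\delta L+e$, we obtain $d(x,u)\le R$, and then $e\le R-\delta L$. The whole ramp therefore lies within distance $R$ of $x$.

Symmetrically, take a tree of $w'$-shortest paths out of $x$ that contains $P$. It provides *exit ramps* from $P$ to all nodes within $\delta L$ of $y$. These have weight at most $R$ and lie within distance $R$ of $y$.

The corridor consists of $P$ and the ramps, all directed forward. By (5), entry ramps are disjoint from exit ramps, and every entry onto $P$ precedes every exit. The corridor is thus acyclic and serves all shipments assigned to $(x,y)$.

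A path of the corridor that uses at most one kind of ramp lies in one of the two trees, so it is $w'$-shortest. A path that uses both kinds has weight at most $\ell+2R$, and its ends are at distance at least $\ell-2R$. By (5), the ratio is at most $1+16R/L=1+\varepsilon$. Every corridor is therefore $(1+\varepsilon)$-safe, and so is every node-disjoint union of corridors.

It remains to group the corridors. By (5), the corridor of $(x,y)$ lies within distance $2L$ of $x$. If it meets the corridor of $(x',y')$, then $x'$ and $y'$ are within $6L$ of $x$. Applying the doubling property $\lceil\log(12/\delta)\rceil$ times shows that this ball contains at most $(24/\delta)^\sigma\le(40/\varepsilon)^{2\sigma}$ centers. Greedy coloring thus divides the corridors into at most $(40/\varepsilon)^{4\sigma}$ node-disjoint families. Each family is one period. $\square$

## 5 Limits of Curfew Policies

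In this section $\alpha=0$, so travel costs can be chosen independently of weights, and $K\ge1$.

### 5.1 The role of the topology

The first result is the converse of Theorem 1.

**Proposition 1.** *Let $\mathcal G$ be a class of graphs that excludes no minor, and let $K<3/2$. For every $m\ge2$, some two-way network in $\mathcal G$ carries an instance with $|C|=m^2$ and $\Delta=2$ for which every $K$-effective calendar has at least $m$ periods.*

*Proof.* Consider the graph with nodes $z,z',s_1,\dots,s_m,t_1,\dots,t_m$ and the following edges:

- a *bridge* $zz'$ of weight 0;
- edges $s_iz$ and $z't_i$ of weight 1;
- *cross edges* $s_it_j$ of weight 1, for $i\ne j$.

Take a member of $\mathcal G$ containing this graph as a minor. Give weight 0 to a spanning tree of each contracted set, represent each edge by one road of the stated weight, and give weight 3 to all remaining roads. Cross roads and roads of weight 3 cost $|N|$, and the others cost 1. Fix one node in each contracted set, and take all pairs $(s_i,t_j)$ as shipments. Their distances are 2 if $i=j$ and 1 otherwise.

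A route from $s_i$ to $t_i$ of weight below 3 must cross the bridge and use only roads of cost 1. With fewer than $m$ periods, such routes for two indices $i\ne j$ are available in the same period. Joining them at the bridge and removing cycles gives an available route from $s_i$ to $t_j$ of cost below $|N|$. Every cheapest route of this shipment then avoids the cross roads, and so has weight at least 2. This contradicts effectiveness. $\square$

On arbitrary networks, allowing a larger constant factor does not bring safe calendars back to logarithmic length.

**Proposition 2.** *For every fixed integer $K\ge1$, there are arbitrarily large two-way instances with $\Delta\le2K$ for which every $K$-safe calendar has $|N|^{\Omega(1/K^2)}$ periods.*

*Proof.* Let $g=2K^2+1$ and $q=m^{1/g}$, with $m$ large. Take a random bipartite graph with $m$ nodes on each side and edge probability $q/m$. With probability tending to one:

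- all degrees are at most $2q$, by Chernoff's bound;
- there are $o(m)$ cycles shorter than $g$, since their expected number is $O(q^{g-1})$;
- any two sets of at least $mq^{-1/4}$ nodes on opposite sides span at least $m\sqrt q/2$ edges, by Chernoff's bound and a union bound over $4^m$ pairs of sets.

Delete one edge from each short cycle, obtaining a graph $W$ in which any two such sets still span more than $2m$ edges. Give the edges of $W$ weight 1, and join a new node $z$ to every node by a road of weight $K$. The shipments are all left-to-right pairs. All but $o(m^2)$ of them are at least $g$ edges apart in $W$. Their available routes weigh at most $2K^2<g$, and so pass through $z$.

Fix a period. Let $S$ be the set of left nodes that may dispatch and have an open path to $z$. Let $T$ be the set of right nodes that may receive and have an open path from $z$. Fix one such simple path for each of these nodes.

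For an edge $st$ with $s\in S$ and $t\in T$, follow the path of $s$ until it first meets the path of $t$, and continue along the latter. This route is available, so it weighs at most $K$ and avoids $z$. Since $W$ has no short cycle, the route is the edge $st$ itself. Hence $st$ is the first edge of the path of $s$ or the last edge of the path of $t$.

It follows that $S$ and $T$ span at most $2m$ edges, so one of them has fewer than $mq^{-1/4}$ nodes. The period serves at most $m^2q^{-1/4}$ shipments through $z$, and at least $q^{1/4}/2$ periods are needed. $\square$

### 5.2 Planar networks

The logarithm of the number of shipments cannot be removed from Theorem 1.

**Proposition 3.** *For $K<3/2$, there are arbitrarily large two-way planar instances with $\Delta=2$ for which every $K$-effective calendar has at least $\frac12\log|C|$ periods.*

*Proof.* Take $m$ triangles $zs_it_i$ sharing the node $z$, with unit weights. The roads $s_it_i$ cost 3 and the others cost 1. The shipments are all $m^2$ pairs $(s_i,t_j)$.

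Let $A_i$ be the set of periods in which $s_i$ may dispatch and $(s_i,z)$ is open. Let $B_j$ be the set of periods in which $t_j$ may receive and $(z,t_j)$ is open. Effectiveness requires the route $s_i,z,t_j$ to be available when $i\ne j$ and unavailable when $i=j$. Thus $A_i\cap B_j=\emptyset$ exactly when $i=j$. The sets $A_i$ are therefore distinct, which requires at least $\log m$ periods. $\square$

Three further restrictions of Theorem 1 are explained by a single network $G_k$. It has nodes $x_b$ and $y_b$ for every binary word $b$ of length at most $k$, where the two nodes of the empty word are identified with one node $z$.

*Tree edges* join $x_b$ to $x_{b0}$ and $x_{b1}$, and $y_b$ to $y_{b0}$ and $y_{b1}$. A *chord* joins $x_{b0}$ to $y_{b1}$. All these edges have *level* $|b|+1$. The *forward* direction is toward $z$ in the $x$-tree, away from $z$ in the $y$-tree, and from $x$ to $y$ on chords.

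To see that $G_k$ is planar, draw the two trees as mirror images with their leaves facing. Run each chord in the gap between the subtrees of $b0$ and $b1$, and identify the roots through the outer face. The network has fewer than $4\cdot2^k$ nodes.

**Proposition 4.** *In each of the following cases, $G_k$ carries an instance that requires at least $2^k>|N|/4$ periods.*

*(a) The network is one-way and acyclic, and the total weight of the carriers' cheapest routes must be at most $K\cdot\mathrm{MR}$, for any prescribed $K$.*

*(b) The network is two-way, $\Delta\le2$, $|C|\le4^k$, and the calendar must be $K$-effective with $K<1+1/(2k)$.*

*(c) The network is two-way, and the calendar must be road-only and $K$-safe with $K<3/2$.*

*Proof.* Let $P_b$ be the tree path from $x_b$ to $y_b$. It is the only forward path between these nodes, because a chord leads into a different subtree.

In (a) and (b), the shipments are the pairs $(x_b,y_{b'})$ with $|b|=|b'|=k$ and $b\le b'$ in lexicographic order. If $b<b'$, there is a forward route through the chord at the point where the two words first differ. Tree edges cost 1 and chords cost $2k+1$.

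Suppose that every $P_b$ with $|b|=k$ is available and that there are fewer than $2^k$ periods. Two of these paths, $P_b$ and $P_{b'}$ with $b<b'$, are then available in the same period. The tree path from $x_b$ to $y_{b'}$ is available too, and it is the unique cheapest route of that shipment. We call this a *diversion*.

(a) Keep only forward arcs. Give weight 1 to the two arcs entering $z$ and weight 0 to the others. Give one truck to each shipment with $b=b'$, and more than $K2^k$ trucks to each other shipment. Then $\mathrm{MR}=2^k$. Every $P_b$ must be available, and a diversion makes the total exceed $K\cdot\mathrm{MR}$.

(b) Give weight 1 to tree edges and weight $2i-1$ to chords of level $i$. Set $\psi(x_b)=-|b|$ and $\psi(y_b)=|b|$. Define the *excess* of an arc as its weight minus the increase in $\psi$ along it. Forward and backward tree arcs have excess 0 and 2, respectively. Forward chords have excess $-1$, and backward chords have excess at least 3. The weight of a shipment's route is $2k$ plus its total excess.

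Between two forward chords, a route must use a backward chord or at least two backward tree arcs. A route with $f\ge2$ forward chords thus has excess at least $3(f-1)-f\ge1$. In particular, all shipment distances lie between $2k-1$ and $2k$.

A route from $x_b$ to $y_b$ other than $P_b$ contains a backward arc, so its excess is at least 1 also when $f\le1$. Its weight is at least $2k+1$, and effectiveness forces $P_b$ to be available. A diversion then has ratio $2k/(2k-1)>K$, a contradiction.

(c) Choose $M>3$ with $2KM/(M-1)<3$, and give weight $M^i$ to all edges of level $i$. Let all pairs of nodes be shipments. We show by induction on $i=|b|$ that every open simple path from $x_b$ to $y_b$ equals $P_b$. The case $i=0$ is trivial.

By safety, such a path weighs less than $3M^i$. It therefore has at most two edges of level $i$ and none of higher level. Starting or ending with a chord would require three edges of level $i$. Its first and last edges are thus those of $P_b$, and the induction hypothesis applies to the part between them.

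With fewer than $2^k$ periods, two paths $P_b$ and $P_{b'}$ with $|b|=|b'|=k$ are open together. Let $u$ be the longest common prefix of $b$ and $b'$. The tree path from $x_{u0}$ to $y_{u1}$ is then open, and it weighs at least twice as much as the chord joining them. This contradicts safety. $\square$

Part (a) shows that tolls keep an unbounded advantage over short calendars on one-way networks. Part (b) shows that exact minimum risk can require linearly many periods, and that the constant in Theorem 1 must be $2^{\Omega(1/\varepsilon)}$. Part (c) shows that Theorem 1 needs its time windows.

### 5.3 The spread of the risks

Finally, the dependence on $\Delta$ in Theorem 2 is optimal.

**Proposition 5.** *For every $K<2$, there are two-way planar instances of doubling dimension at most 2, with $\Delta$ arbitrarily large, for which every road-only $K$-safe calendar has $\Omega_K(\log\Delta)$ periods.*

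*Proof.* Choose $M\ge4$ with $KM/(M-1)<2$. Take nodes $v_0,\dots,v_k$ and $s_1,\dots,s_k$. For each $j\ge1$, add roads $v_{j-1}v_j$, $v_0s_j$ and $s_jv_j$ of weight $M^j$. This network is a subdivided fan, hence planar. All pairs are shipments, so $M^{k-1}\le\Delta\le M^k$.

A ball of radius $R$ with more than one node contains $s_j$ or $v_j$, for $j\ge1$, only if $M^j\le R$. Those with $M^j\le R/4$ lie within $R/2$ of $v_0$, and at most two nodes remain. The doubling dimension is therefore at most 2.

An open simple path from $v_0$ to $v_j$ weighs less than $2M^j$, so its last arc is $(v_{j-1},v_j)$. By induction, it is the path $v_0,v_1,\dots,v_j$. An open simple path from $s_j$ to $v_{j-1}$ also weighs less than $2M^j$, and must then be $s_j,v_0,\dots,v_{j-1}$.

If these routes for two indices $j<j'$ were open in the same period, the path $s_j,v_0,\dots,v_j$ would be open. Its weight is at least $2d(s_j,v_j)$, contrary to safety. Hence $k$ periods are needed. $\square$

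## Conclusion

This paper has shown that the sorting of carriers achieved by tolls can also be achieved through time, provided that trips fit within one period and shipments can wait. On two-way networks with symmetric weights that exclude a fixed minor, curfews and facility windows bring every shipment within $1+\varepsilon$ of its optimum. The number of periods is logarithmic in the number of shipments and in the spread of their risks. For $\varepsilon<1/2$, no class of topologies that excludes no minor has this property. Road curfews alone suffice on two-way networks whose terminals have bounded doubling dimension. Tolls remain stronger than short calendars when exact optimality is required or when roads are one-way.

Three questions remain. We have not shown that the factor $\log\Delta$ is necessary in Theorem 1. The planar constant is only known to lie between $2^{\Omega(1/\varepsilon)}$ and $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}$. Finally, we do not know whether road curfews alone can achieve some constant factor with polylogarithmically many periods on all two-way planar networks.

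## References

I. Abraham, S. Chechik, M. Elkin, A. Filtser and O. Neiman. "Ramsey spanning trees and their applications." *ACM Transactions on Algorithms*, **16** (2020).

I. Abraham and O. Neiman. "Using petal-decompositions to build a low stretch spanning tree." *SIAM Journal on Computing*, **48** (2019).

E. Amaldi, M. Bruglieri and B. Fortz. "On the hazmat transport network design problem." *Lecture Notes in Computer Science*, **6701**:327–338 (2011).

Y. Bartal, O.N. Fandina and O. Neiman. "Covering metric spaces by few trees." *Journal of Computer and System Sciences*, **130** (2022).

R. Bourneuf and M. Pilipczuk. "Bounding ε-scatter dimension via metric sparsity." In *Proceedings of SODA*, 2025.

L. Cai, S.M. Chan and S.O. Chan. "Random separation: A new method for solving fixed-cardinality optimization problems." In *Proceedings of IWPEC*, 2006.

G. Caselli, M. Iori and I. Ljubić. "Bilevel optimization with sustainability perspective: A survey on applications." arXiv:2406.07184 (2024).

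H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon and C. Than. "Covering planar metrics (and beyond): O(1) trees suffice." In *Proceedings of FOCS*, 2023.

H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon and C. Than. "Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more." In *Proceedings of SODA*, 2024.

H.-C. Chang, J. Conroy, H. Le, S. Solomon and C. Than. "Light tree covers, routing, and path-reporting oracles via spanning tree covers in doubling graphs." In *Proceedings of STOC*, 2025.

E. Erkut and O. Alp. "Designing a road network for hazardous materials shipments." *Computers & Operations Research*, **34**:1389–1405 (2007).

E. Erkut and F. Gzara. "Solving the hazmat transport network design problem." *Computers & Operations Research*, **35** (2008).

T. Esfandeh, R. Batta and C. Kwon. "Time-dependent hazardous-materials network design problem." *Transportation Science*, **52** (2018).

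T. Esfandeh, C. Kwon and R. Batta. "Regulating hazardous materials transportation by dual toll pricing." *Transportation Research Part B*, **83** (2016).

L. Esperet, N. Harms and A. Kupavskii. "Sketching distances in monotone graph classes." In *Proceedings of APPROX/RANDOM*, 2022.

J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich and S. Siebertz. "On the generalised colouring numbers of graphs that exclude a fixed minor." *European Journal of Combinatorics*, **66**:129–144 (2017).

B.Y. Kara and V. Verter. "Designing a road network for hazardous materials transportation." *Transportation Science*, **38**:188–196 (2004).

P. Marcotte, A. Mercier, G. Savard and V. Verter. "Toll policies for mitigating hazardous materials transport risk." Technical report CIRRELT-2007-07, 2007. Published in *Transportation Science*, **43** (2009).

M. Sokołowski. "Bounds on half graph orders in powers of sparse graphs." *Electronic Journal of Combinatorics*, **28** (2021).
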